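# More Features Than Samples: Support Recovery at Every Stationary Point of Multi-Task Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian learning selects features by optimizing a nonconvex marginal likelihood with a local method. When many regression tasks share their relevant features, it is observed to find these features even if they far outnumber the samples of each task. Fengler, Haghighatshoar, Jung and Caire (2021) conjectured that coordinate descent on this objective identifies up to $k\asymp n^2/\log^2(d/k)$ out of $d$ features from $n$ samples per task, once the number of tasks $T$ is much larger than $k$. We prove the conjecture throughout the regime $k\ge n$, and we prove it for every stationary point. We also show that far fewer tasks suffice. When the relevant features have comparable variances, $T\gtrsim n+(k/n)^2$ is enough, up to logarithmic factors, for every stationary point to be a global optimum and to reveal the support exactly. No method can avoid the term $(k/n)^2$. Our bounds on the estimated variances are unaffected by a group of order $n$ arbitrarily strong features.

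## 1 Introduction

Many learning problems come in families that depend on the same few features. A standard way to exploit this is to give each feature a prior variance, shared across tasks, and to fit the variances by maximizing the marginal likelihood. The method is called automatic relevance determination or sparse Bayesian learning (Tipping, 2001; Wipf and Rao, 2007). It is used for feature selection, for source localization in brain imaging, and for detecting active devices in wireless networks.

Its most striking behavior appears when the number $k$ of relevant features exceeds the number $n$ of samples per task. No individual regression problem can then be solved, even if the relevant features are known. Yet the fitted variances still single out these features (Balkan et al., 2014). Fengler et al. (2021) showed that $k$ can be as large as $n^2/\log^2(d/k)$ for a moment-matching estimator and for an exponential-time version of maximum likelihood. Their experiments favored a third method, coordinate descent on the nonconvex likelihood, and they conjectured that it obeys the same scaling law. A local method may stop at any stationary point, so we ask:

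*Does every stationary point of the marginal likelihood identify the relevant features, even when there are almost $n^2$ of them?*

**Our contributions.** We consider $T$ regression tasks with Gaussian coefficients and a common random $n\times d$ design, real or complex. The following statements hold with high probability, simultaneously for all stationary points.

- For $n\le k\lesssim n^2/\log^2(ed/k)$ features of comparable variance, thresholding the fitted variances makes $O(k^2/T)$ mistakes. This is $o(k)$ when $T\gg k$, which *proves the conjecture* (Corollary 8). The underlying error bound, Theorem 7, allows arbitrary variances and does not depend on the largest $cn$ of them.
- If the variances have a long tail, the squared relative error is $O(k\log d/T)$ (Theorem 9). This lowers the number of tasks from $k$ to $n+(k/n)^2\log d$, which is optimal up to the logarithm when $k\ge n^{3/2}$.
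- At the price of further logarithmic factors, *every stationary point is a global optimum* (Theorem 10). For comparable variances, every stationary point also *recovers the support exactly* (Theorem 11).

Stationarity controls the fitted covariance only in a metric that barely notices large eigenvalues. Our key lemma shows that this weak control still determines the variances. To pass from total error to individual coordinates, we remove one feature from both the model and the data. That step requires stationary points to be sparse, which we prove although the objective has no sparsity penalty.

### 1.1 Related work

Wipf and Rao (2007) proved that the objective has no spurious local optima when the coefficient sequences of different features are exactly orthogonal across tasks. Balkan et al. (2014) extended this to $k>n$. Exact orthogonality requires $T\ge k$, and it has probability zero for random coefficients.

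The guarantees for random coefficients that we know of concern global optima. Khanna and Murthy (2022) and Fengler et al. (2021) analyze constrained maximizers. Chen et al. (2022) characterize consistency as $T\to\infty$, and Zarucha et al. (2025) prove robustness of the global maximizer for sufficiently large $T$.

The closest guarantee for an efficient method is for nonnegative least squares on the sample covariance (Fengler et al., 2021). Its error bound is proportional to the sum of all variances. It yields approximate support recovery for $T\gg k$ and exact recovery for $T\gtrsim k^2$. Appendix A discusses further work and the sources of our tools.

## 2 Preliminaries

This section introduces the model, the estimator, and the quantity that governs its error.

**Notation.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, the adjoint of $x$ is $x^{\mathsf H}$, and complex Gaussians are circularly symmetric. We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and nuclear norms. For Hermitian $M$, the eigenvalues are $\mu_i(M)$ and the traceless part is $M^\circ$. The vector $u_J$ equals $u$ on $J$ and vanishes elsewhere. Positive absolute constants $c,C$ may change from line to line, and $\lesssim$ and $\asymp$ hide such constants. Between matrices, $\asymp$ refers to the semidefinite order. *With high probability* means with probability at least $1-Cd^{-2}$.

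### 2.1 Maximizing the marginal likelihood

The design $X=[x_1,\dots,x_d]$ has independent columns, uniform on the unit sphere of $\mathbb F^n$. We observe
$$y_t=X\theta_t+w_t,\qquad \theta_t\sim\mathcal N(0,\operatorname{diag}\gamma^\star),\qquad w_t\sim\mathcal N(0,\lambda I),\qquad t\in[T],$$
where $X$ and all $\theta_t,w_t$ are independent. The noise variance $\lambda>0$ is known. The vector $\gamma^\star\ge0$ is fixed and unknown. We label the features so that $\gamma^\star_1\ge\dots\ge\gamma^\star_d$, and we assume $\gamma^\star_j=0$ for $j>k$. For $\mathbb F=\mathbb C$ this is the model of Fengler et al. (2021), whose $(L,M,K_a,K_{\rm tot})$ are our $(n,T,k,d)$.

Put
$$A_\gamma=\lambda I+\sum_j\gamma_jx_jx_j^{\mathsf H},\qquad A_\star=A_{\gamma^\star},\qquad \hat A=\frac1T\sum_ty_ty_t^{\mathsf H}.$$
Sparse Bayesian learning minimizes
$$\mathcal L(\gamma)=\log\det A_\gamma+\operatorname{Tr}(A_\gamma^{-1}\hat A)\qquad\text{over }\gamma\ge0 .$$
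The partial derivatives are $\partial_j\mathcal L=x_j^{\mathsf H}G_\gamma x_j$, where $G_\gamma=A_\gamma^{-1}(A_\gamma-\hat A)A_\gamma^{-1}$. We call $\hat\gamma\ge0$ *stationary* if $\langle\nabla\mathcal L(\hat\gamma),\gamma-\hat\gamma\rangle\ge0$ for all $\gamma\ge0$. Equivalently, all partial derivatives are nonnegative and those on the support of $\hat\gamma$ vanish.

The algorithm in the conjecture minimizes $\mathcal L$ exactly over one coordinate at a time. It is the multi-task form of the method of Tipping and Faul (2003). Its limit points are stationary (Lemma 20).

**Assumption 1 (Scaling).** For a sufficiently small absolute constant $c_0$,
$$n\le k\le d,\qquad k\log^2(ed/k)\le c_0n^2,\qquad T\ge n/c_0 .$$

This implies $n\ge1/c_0$ and $\log(ed)\le\sqrt n$. Implicit constants below do not depend on $c_0$. A restriction of the form $k\le n^2$ is unavoidable, because Carathéodory's theorem shows that every $A_\gamma$ is generated by at most $n^2$ features.

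### 2.2 Interference level and variance profiles

Each feature has to be detected against the noise and against all other features. The strongest features turn out not to contribute to this background.

**Definition 2 (Interference level).** Fix an integer $0\le h\le c_0n$. The *interference level* and the *relative error* of a vector $\gamma\ge0$ are
$$\sigma^2=\lambda+\gamma^\star_{h+1}+\frac1n\sum_{j>h}\gamma^\star_j,\qquad u_j=\frac{\gamma_j-\gamma_j^\star}{\gamma_j^\star+\sigma^2}.$$

The index $h$ is used only in the analysis. Our sharper results need the remaining variances to have large effective rank, in the sense of Bartlett et al. (2020) and Tsigler and Bartlett (2023).

**Assumption 3 (Long tail).** We have $\gamma^\star_{h+1}\le\sigma^2/b$, where $b$ is a sufficiently large absolute constant.

The following profile gives concrete rates.

**Definition 4 (Balanced variances).** For $\rho\ge1$, the vector $\gamma^\star$ is *$\rho$-balanced* if $0<\gamma^\star_1\le\rho\gamma^\star_k$ and $\lambda\le\rho k\gamma^\star_k/n$.

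For balanced variances we take $h=0$. Then $k\gamma_k^\star/n\le\sigma^2\le3\rho k\gamma^\star_k/n$, and Assumption 3 holds whenever $k\ge b\rho n$. We estimate the support by $\hat S(\gamma)=\{j:\gamma_j\ge\gamma^\star_k/2\}$.

## 3 Approximate support recovery

We first bound the total error of all stationary points. Section 3.1 places no condition on the variances and settles the conjecture. Section 3.2 improves the rate under Assumption 3.

### 3.1 The case of arbitrary variances

The starting point is deterministic. Let $f(z)=z/(1+z)^2$.

**Lemma 5.** Let $\hat\gamma$ be stationary and let $A_0=A_{\gamma^0}$ for any $\gamma^0\ge0$. Define
$$\Delta=A_0^{-1/2}A_{\hat\gamma}A_0^{-1/2}-I,\qquad W=A_0^{-1/2}\hat AA_0^{-1/2}-I,\qquad\Phi=\|\Delta(I+\Delta)^{-1}\|_F^2 .$$
Then $\Phi\le\operatorname{Tr}(Wf(\Delta))$. If $\|W\|\le\frac12$, then $\Phi\le4n\|W\|^2$.

With $A_0=A_\star$ this gives $\Phi\lesssim n^2/T$. However, an arbitrarily large eigenvalue of $\Delta$ adds at most one to $\Phi$. Unless $T\gtrsim n^2$, the lemma therefore bounds no norm of $A_{\hat\gamma}-A_\star$. It bounds only the *capped energy*
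$$N(M)=\sum_i\min\{\mu_i(M)^2,1\}=\min_E\big\{\|E\|_F^2+\operatorname{rank}(M-E)\big\},\tag{1}$$
for which $N(\Delta)\le4\Phi$. The equality in (1) is the Eckart–Young theorem.

Our key lemma shows that capped energy is enough. To state it, define
$$D=\sigma^2I+\sum_{j\le h}\gamma^\star_jx_jx_j^{\mathsf H},\qquad b_j=\sqrt{\gamma^\star_j+\sigma^2}\,D^{-1/2}x_j,\qquad\mathcal B(u)=\sum_ju_jb_jb_j^{\mathsf H}.$$
If $u$ is the relative error of $\gamma$, then $\mathcal B(u)=D^{-1/2}(A_\gamma-A_\star)D^{-1/2}$.

**Lemma 6.** There are absolute constants $K\ge1$ and $c_1>0$ such that, under Assumption 1, the following holds with high probability. Let $u$ be the relative error of any $\gamma\ge0$, and put $\bar u_j=\min\{u_j,K\}$. If $N(\mathcal B(u))\le c_1n$, then
$$\#\{j:u_j>K\}+\|\bar u\|_2^2+\frac{\|\bar u\|_1^2}{k}+\|\mathcal B(\bar u)\|_F^2\lesssim N(\mathcal B(u)).$$

Lemma 6 is proved in Appendix B. Combining the two lemmas gives the main result of this subsection.

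**Theorem 7.** Under Assumption 1, with high probability, the relative error of every stationary point satisfies
$$\sum_{j=1}^d\min\{u_j^2,1\}\le C\,\frac{n^2}{T}.$$

**Corollary 8.** Suppose Assumption 1 holds and $\gamma^\star$ is $\rho$-balanced. With high probability, every stationary point satisfies
$$\frac{|\hat S(\hat\gamma)\,\triangle\,[k]|}{k}\le C\rho^2\,\frac kT .$$
The same bound holds for all sufficiently late iterates of coordinate descent from any initialization. This is true for the cyclic order of coordinates, and almost surely for independent uniform choices.

Lemma 5, Theorem 7 and Corollary 8 are proved in Appendix C.1. The corollary is the conjectured scaling law. The theorem says more, since $\sigma^2$ does not involve $\gamma_1^\star,\dots,\gamma^\star_h$. These variances can tend to infinity without affecting the guarantee for the other features.

### 3.2 The case of a long tail

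The factor $n^2$ in Theorem 7 is the dimension of the space of covariance matrices. A long tail lets us replace it by the sparsity.

**Theorem 9.** Under Assumptions 1 and 3, with high probability, the relative error of every stationary point satisfies
$$\sum_{j=1}^d\min\{u_j^2,1\}\le C\,\frac{k\log d}{T}.$$

Theorem 9 is proved in Appendix C.2. For balanced variances with $k\ge b\rho n$, it improves the bound in Corollary 8 to $C\rho^2(k/n)^2\log d/T$. For example, $k=n^{3/2}$ features can be found from $T\gg n\log d$ tasks. In that case the number of features far exceeds both the number of samples per task and the number of tasks.

The factor $(k/n)^2$ is necessary. Suppose all variances but the $j$-th are revealed, and we must decide whether it equals $0$ or $\gamma_j^\star$. Let $A_{-j}=A_\star-\gamma^\star_jx_jx_j^{\mathsf H}$. The Kullback–Leibler divergence between the two laws of the data is at most $T(\gamma^\star_jx_j^{\mathsf H}A_{-j}^{-1}x_j)^2$. By Lemma 12(d) this is $O(T(\gamma_j^\star/\sigma^2)^2)$, which is $O(\rho^2Tn^2/k^2)$ for balanced variances.

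## 4 Exact support recovery

Bounds on the total error leave room for a few badly estimated coordinates. We rule these out in two stages.

### 4.1 Global optimality of stationary points

Lemma 5 allows any reference point. We apply it to the vector obtained from $\hat\gamma$ by correcting only its inaccurate coordinates, and find that there are no such coordinates.

**Theorem 10.** Suppose Assumptions 1 and 3 hold and $T\ge C(k/n)^2\log^3d$. Let
$$\varepsilon=\frac{k\log d}{n}\sqrt{\frac{\log d}{T}}.$$
With high probability, every stationary point $\hat\gamma$ is a global minimizer of $\mathcal L$, and all stationary points have the same covariance $A_{\hat\gamma}$. Moreover,
$$\|u\|_\infty\lesssim\varepsilon\qquad\text{and}\qquad\|A_\star^{-1/2}A_{\hat\gamma}A_\star^{-1/2}-I\|\lesssim\varepsilon .$$

Theorem 10 is proved in Appendix D.1.

### 4.2 Coordinatewise error via leave-one-out

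The bound $\varepsilon$ loses a factor $k/n$, because it lets the errors of all other coordinates push one coordinate in the same direction. For balanced variances, independence removes this factor.

**Theorem 11.** For each $\rho$ there are constants $C_\rho,C'_\rho$ such that the following holds. Suppose Assumption 1 holds, $\gamma^\star$ is $\rho$-balanced, and
$$C_\rho n\le k\le\frac{n^2}{C_\rho\log^4d},\qquad T\ge C_\rho\Big(n+\frac{k^2}{n^2}\log^4d\Big).$$
With probability at least $1-C/d$, every stationary point satisfies
$$\|\hat\gamma-\gamma^\star\|_\infty\le C'_\rho\,\frac{\sigma^2\log^2d}{\sqrt T}\qquad\text{and}\qquad\hat S(\hat\gamma)=[k].$$

Theorem 11 is proved in Appendices D.2 and D.3.

## 5 Discussion

The marginal likelihood is nonconvex, but in the regime studied here this is harmless. Every stationary point obeys the nearly quadratic scaling law, so the guarantee applies to any algorithm that reaches one.

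Several questions remain. All our results require $T\gtrsim n$, and we do not know whether spurious stationary points appear below this level. Problems with fewer than $n$ relevant features are covered only by taking $k=n$. The logarithmic factors in Theorems 10 and 11 are probably not optimal. Finally, we treat the noise variance as known, and we do not bound the number of iterations of any particular algorithm.

# Appendix

Throughout the appendix we rescale the data so that $\sigma^2=1$. Then $\lambda\le1$, $\gamma^\star_j\le1$ for $j>h$, and $\sum_{j>h}\gamma^\star_j\le n$. We write
$$\Lambda=\log d,\qquad\nu=\sqrt{\Lambda/T},\qquad W_\star=A_\star^{-1/2}\hat AA_\star^{-1/2}-I,\qquad a_j=\sqrt{1+\gamma_j^\star}\,A_\star^{-1/2}x_j.$$
By Lemma 17, applied conditionally on $X$, with high probability
$$\|W_\star\|\lesssim\sqrt{n/T}\qquad\text{and}\qquad|a_j^{\mathsf H}W_\star a_j|\lesssim\nu\|a_j\|^2\quad\text{for all }j.\tag{2}$$

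## A Expanded related work

**Recovery from second moments.** Pal and Vaidyanathan (2015) showed that uncorrelated coefficients make supports of size about $n^2$ identifiable from the covariance. Ramesh et al. (2021) showed that order $(k/n)^2\log d$ tasks are necessary and sufficient when each task has its own independent design. Their estimator is a closed-form statistic.

**Algorithms for sparse Bayesian learning.** Yu et al. (2024) and Ollila et al. (2026) study the convergence of iterative solvers. Our results complement such work by describing the stationary points that solvers can reach. For a single task, Yee and Atchadé (2015) treat orthogonal designs, and Ament and Gomes (2021) relate coordinate ascent to stepwise regression.

**Tools.** Bounding all stationary points by testing the first-order condition against the truth follows Loh and Wainwright (2015). The convexity region used in Theorem 10 is from Zwiernik et al. (2017). Restricted isometry for rank-one lifts is derived from Adamczak et al. (2011), as in Fengler et al. (2021). Nonnegativity is used in place of an $\ell_1$ penalty as in Slawski and Hein (2013) and Kueng and Jung (2018). Lemma 14 is a version of the bounds on individual off-support coordinates of minimum-norm interpolators in LaBonte et al. (2025), who build on Muthukumar et al. (2021), and we prove it by the same leave-out method. Leaving out one feature of an M-estimator is a technique used by El Karoui et al. (2013).

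## B Key lemma: from capped energy to variances

We first collect the properties of the design that the proof needs.

**Lemma 12.** Under Assumption 1, the following hold with high probability.

(a) $A_\star\preceq CD$, and $\|b_j\|\asymp1$ for all $j$. All singular values of $X_h=[x_1,\dots,x_h]$ and $B_h=[b_1,\dots,b_h]$ are $\asymp1$.

(b) For every $u\in\mathbb R^d$ and every orthogonal projection $P$ of rank $r$,
$$\sum_j|u_j|\,\|Pb_j\|^2\lesssim r\|u\|_\infty+\frac rn\|u\|_1+\frac1n\min\Big\{\log(ed)\|u\|_1,\ \log(ed/k)\|u\|_1+\sqrt k\|u\|_2\Big\}.$$
The right side also bounds, up to a constant, the sum of the $r$ largest singular values of $\mathcal B(u)$.

(c) If $u_j\ge0$ for all $j>k$, then $\|u\|_2+\|u\|_1/\sqrt k\lesssim\|\mathcal B(u)\|_F$.

(d) Under Assumption 3, also $A_\star\succeq cD$, and $A_{-j}=A_\star-\gamma_j^\star x_jx_j^{\mathsf H}\succeq cI$ for all $j$.

*Proof.* Write $x_j=g_j/\|g_j\|$ with $g_j$ standard Gaussian. Let $\Pi$ project onto the orthogonal complement of $x_1,\dots,x_h$, so that $\Pi D^{-1/2}=\Pi$. With high probability, $n/2\le\|g_j\|^2\le2n$ for all $j$, $\|\Pi x_j\|^2\ge\frac12$ for all $j>h$, and $X_h^{\mathsf H}X_h\asymp I$.

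*Parts (a) and (d).* Let $m=\frac1n\sum_{j>h}\gamma_j^\star$. Lemma 17(a) gives
$$\Big(\frac m4-C\gamma^\star_{h+1}\Big)I\preceq\sum_{j>h}\gamma^\star_jx_jx_j^{\mathsf H}\preceq CI .$$
The upper bound shows $A_\star\preceq CD$. Under Assumption 3 we have $\lambda+m\ge1-1/b$, so $\lambda I+\sum_{j>h}\gamma^\star_jx_jx_j^{\mathsf H}\succeq I/5$. Deleting one term of this sum costs at most $1/b$. This proves (d).

For $j>h$ we have $\|\Pi x_j\|^2\le\|b_j\|^2\le2$. With $\Gamma=\operatorname{diag}(\gamma_1^\star,\dots,\gamma^\star_h)$, the Woodbury identity gives
$$B_h^{\mathsf H}B_h=(I+\Gamma)^{1/2}\big((X_h^{\mathsf H}X_h)^{-1}+\Gamma\big)^{-1}(I+\Gamma)^{1/2}\asymp I .$$

*Part (b).* We may assume $r\ge1$. For a set $J$ of size $s$, consider the Euclidean norm of the $r$ largest singular values of $[g_j]_{j\in J}$. It is a 1-Lipschitz function of the matrix, with mean at most $C\sqrt{r(n+s)}$. Apply Gaussian concentration with deviation $C\sqrt{n+\psi(s)}$, where $\psi(s)=s\log(ed/s)$, and take a union bound over $r$ and $J$. Since $PD^{-1/2}$ is a contraction of rank $r$, and since $\|PB_h\|_F^2\lesssim r$, we get
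$$\sum_{j\in J}\|Pb_j\|^2\lesssim r+\frac{rs}{n}+\frac{\psi(s)}n$$
for all $P$ and $J$.

Now integrate over the level sets $J=\{j:|u_j|>t\}$ for $0\le t\le\|u\|_\infty$. Let $u_{(j)}$ be the $j$-th largest absolute entry of $u$. By concavity, $\psi(j)-\psi(j-1)\le\log(ed/j)$. The integral of $\psi(s)$ is therefore at most $\sum_ju_{(j)}\log(ed/j)$. This sum is at most $\log(ed)\|u\|_1$. It is also at most $\log(ed/k)\|u\|_1+\sqrt{2k}\|u\|_2$, because $\sum_{j\le k}\log^2(k/j)\le2k$.

For the last claim of (b), let $P$ project onto $r$ eigenvectors of $\mathcal B(u)$ with the largest absolute eigenvalues.

*Part (c).* Let $F=\|\mathcal B(u)\|_F$ and $M=\sum_{j>h}(1+\gamma_j^\star)u_jx_jx_j^{\mathsf H}$. Then
$$\Pi\mathcal B(u)\Pi=\Pi M\Pi=\sum_{j>h}v_jz_jz_j^{\mathsf H},\qquad z_j=\frac{\Pi x_j}{\|\Pi x_j\|},$$
where $v_j$ is $u_j$ times a number in $[\frac12,2]$. Given $X_h$, the $z_j$ are independent and uniform on a sphere in dimension $n-h$. We apply Lemma 19 both to the $z_j$ and to the $x_j$.

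Taking traces gives $|\sum_jv_j|\le\sqrt nF\le\sqrt kF$. Let $S=\{h+1,\dots,k\}$. Nonnegativity outside $S$ and (8) give
$$\|v_{S^c}\|_1\le\|v_S\|_1+\sqrt kF\le\vartheta\|v_{S^c}\|_1+C\sqrt kF .$$
Hence $\|v\|_1\lesssim\sqrt kF$. Apply (8) once more, to the $k$ largest entries of $v$. The other entries have Euclidean norm at most $\|v\|_1/\sqrt k$, so $\|v\|_2\lesssim F$.

It remains to bound the first $h$ coordinates. By (9), $\|M^\circ\|_F\lesssim F$. The identity
$$\operatorname{Tr}(\Pi M)=(1-h/n)\operatorname{Tr}M+\operatorname{Tr}(\Pi M^\circ)$$
then gives $|\operatorname{Tr}M|\lesssim\sqrt nF$, so $\|M\|_F\lesssim F$. Consequently
$$\|B_h\operatorname{diag}(u_1,\dots,u_h)B_h^{\mathsf H}\|_F\le F+\|M\|_F\lesssim F.$$
Part (a) gives $\|u_{[h]}\|_2\lesssim F$, and $h\le k$ gives the $\ell_1$ bound. ∎

*Proof (Lemma 6).* Write $N=N(\mathcal B(u))$ and $J=\{j:u_j>K\}$.

*Step 1: few coordinates are large.* Let $P$ project onto the eigenspaces of $\mathcal B(u)$ with eigenvalue above one. Its rank is at most $N$. By Lemma 12(a),
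$$K\sum_{j\in J}b_jb_j^{\mathsf H}\preceq D^{-1/2}A_\gamma D^{-1/2}\preceq\mathcal B(u)+CI .$$
Compress both sides by $I-P$. The left side then has rank at most $|J|$ and norm at most $C+1$. Hence
$$\sum_{j\in J}\|(I-P)b_j\|^2\le(C+1)|J|/K.$$
Since $\|b_j\|\asymp1$, a large constant $K$ gives $\sum_{j\in J}\|Pb_j\|^2\gtrsim|J|$. Lemma 12(b) now yields
$$|J|\lesssim N+|J|\,\frac{N+\log(ed)}{n}.$$
For small $c_0$ and $c_1$ the last term can be absorbed, so $|J|\lesssim N$.

The matrices $\mathcal B(\bar u)$ and $\mathcal B(u)$ differ by rank at most $|J|$. By (1), there is an integer $r\lesssim N$ such that the singular values $s_1\ge s_2\ge\dots$ of $\mathcal B(\bar u)$ satisfy
$$\sum_{i>r}s_i^2\le N.\tag{3}$$

*Step 2: a rough $\ell_1$ bound.* The negative part of $\bar u_j$ is at most $\gamma_j^\star/(1+\gamma_j^\star)$, and these numbers sum to at most $h+n$. Thus
$$\operatorname{Tr}\mathcal B(\bar u)=\sum_j\bar u_j\|b_j\|^2\ge c\|\bar u\|_1-Cn.$$
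On the other hand, (3) and Lemma 12(b) give
$$\operatorname{Tr}\mathcal B(\bar u)\le\sqrt{nN}+\sum_{i\le r}s_i\lesssim n+\frac{r+\log(ed)}n\|\bar u\|_1 .$$
Absorbing the last term shows $\|\bar u\|_1\lesssim n$.

*Step 3: the large singular values.* Let $F=\|\mathcal B(\bar u)\|_F$. Lemma 12(c) applies to $\bar u$, so
$$\log(ed/k)\|\bar u\|_1+\sqrt k\|\bar u\|_2\lesssim\sqrt k\log(ed/k)F\le\sqrt{c_0}\,nF.$$
Lemma 12(b) with rank $i$, together with Step 2, gives $is_i\lesssim i+\sqrt{c_0}F$. Therefore
$$F^2\le N+\sum_{i\le r}s_i^2\lesssim N+r+c_0F^2\sum_{i\ge1}i^{-2}.$$
For small $c_0$ this yields $F^2\lesssim N$. Lemma 12(c) supplies the bounds on $\|\bar u\|_2$ and $\|\bar u\|_1$. ∎

## C Approximate support recovery

### C.1 Arbitrary variances

*Proof (Lemma 5).* Stationarity gives $\operatorname{Tr}\big(G_{\hat\gamma}(A_{\hat\gamma}-A_0)\big)\le0$. After conjugation by $A_0^{1/2}$, the left side equals
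$$\operatorname{Tr}\big((\Delta-W)(I+\Delta)^{-1}\Delta(I+\Delta)^{-1}\big)=\Phi-\operatorname{Tr}(Wf(\Delta)).$$
This proves the first claim. With $t=z/(1+z)$ we have $f(z)=t-t^2$, so $\|f(\Delta)\|_*\le\sqrt{n\Phi}+\Phi$. Hence $\Phi\le\|W\|(\sqrt{n\Phi}+\Phi)$, and the second claim follows. ∎

*Proof (Theorem 7).* Apply Lemma 5 with $A_0=A_\star$. By (2), $\Phi\lesssim n^2/T$. We have $\mathcal B(u)=R\Delta R^{\mathsf H}$ with $R=D^{-1/2}A_\star^{1/2}$, and $\|R\|\lesssim1$ by Lemma 12(a). The second expression in (1) gives
$$N(\mathcal B(u))\lesssim N(\Delta)\le4\Phi\lesssim n^2/T.$$
This is at most $c_1n$ when $c_0$ is small, so Lemma 6 applies. Finally, $\min\{u_j^2,1\}\le\bar u_j^2$. ∎

*Proof (Corollary 8).* For any $\gamma\ge0$, a feature in $\hat S(\gamma)\triangle[k]$ has $|u_j|\ge\gamma^\star_k/4\ge n/(12\rho k)$. Hence
$$|\hat S(\gamma)\triangle[k]|\le(12\rho k/n)^2\sum_j\min\{u_j^2,1\}.$$
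Theorem 7 bounds the right side at stationary points. The right side is continuous in $\gamma$, so Lemma 20 extends the bound to all sufficiently late iterates, with twice the constant. ∎

### C.2 A localized inequality

The next lemma is used for both Theorem 9 and Theorem 10. Given a stationary point $\hat\gamma$ and a set $J\subseteq[d]$, let $A_J$ be the covariance of the vector that equals $\gamma^\star$ on $J$ and $\hat\gamma$ elsewhere. Define
$$W_J=A_J^{-1/2}\hat AA_J^{-1/2}-I,\qquad\xi^J_j=(1+\gamma_j^\star)\,x_j^{\mathsf H}A_J^{-1}(\hat A-A_J)A_J^{-1}x_j .$$

**Lemma 13.** Suppose Assumptions 1 and 3 and the conclusions of Lemma 12 hold. There is an absolute constant $c_2>0$ with the following property. If $\frac12A_\star\preceq A_J\preceq2A_\star$ and $\|W_J\|\le c_2$, then
$$\|\bar u_J\|_2^2+\frac{\|\bar u_J\|_1^2}k+\|\mathcal B(\bar u_J)\|_F^2\lesssim\|\bar u_J\|_1\max_{j\in J}|\xi_j^J| .$$

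*Proof.* Apply Lemma 5 with $A_0=A_J$, and let $\Delta$ and $\Phi$ be as there. We have $\mathcal B(u_J)=R\Delta R^{\mathsf H}$ with $R=D^{-1/2}A_J^{1/2}$. Both $R$ and $R^{-1}$ have bounded norm. So $N(\mathcal B(u_J))\lesssim\Phi\le4c_2^2n$.

The vector $u_J$ is itself the relative error of a nonnegative vector, so Lemma 6 applies when $c_2$ is small. It bounds the left side of the claim by $C\Phi$. It also shows that $\bar\Delta=R^{-1}\mathcal B(\bar u_J)(R^{-1})^{\mathsf H}$ satisfies
$$\|\bar\Delta\|_F^2+\operatorname{rank}(\Delta-\bar\Delta)\lesssim\Phi .$$

We now compare $f(\Delta)$ with $\bar\Delta$. Let $\Delta_1$ be obtained from $\Delta$ by setting the eigenvalues above one to zero. Then $\|\Delta_1\|_F^2+\operatorname{rank}(\Delta-\Delta_1)\le4\Phi$. Put $t=z/(1+z)$. For $-1<z\le1$ we have $|f(z)-z|=(2+z)t^2\le3t^2$. For $z>1$ we have $|f(z)|\le\frac14\le t^2$. Thus $\|f(\Delta)-\Delta_1\|_*\le3\Phi$.

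The matrix $\Delta_1-\bar\Delta$ has rank $O(\Phi)$ and Frobenius norm $O(\sqrt\Phi)$, so its nuclear norm is $O(\Phi)$ as well. Lemma 5 now gives
$$\Phi\le\operatorname{Tr}(W_J\bar\Delta)+Cc_2\Phi=\sum_{j\in J}\bar u_j\xi_j^J+Cc_2\Phi .$$
Absorbing the last term completes the proof. ∎

*Proof (Theorem 9).* Take $J=[d]$, so that $A_J=A_\star$ and $\xi^J_j=a_j^{\mathsf H}W_\star a_j$. Since $A_\star\asymp D$, we have $\|a_j\|\asymp\|b_j\|\asymp1$. By (2), $|\xi^J_j|\lesssim\nu$. Lemma 13 gives
$$\|\bar u\|_1\lesssim k\nu,\qquad\|\bar u\|_2^2+\|\mathcal B(\bar u)\|_F^2\lesssim k\nu^2.\tag{4}$$
The second bound implies the theorem. ∎

## D Exact support recovery

### D.1 Global optimality

We first show that the whitened features are nearly orthogonal.

**Lemma 14.** Under Assumptions 1 and 3, with high probability $|a_i^{\mathsf H}a_j|^2\lesssim\Lambda/n$ for all $i\ne j$.

*Proof.* Let $p_j=x_j^{\mathsf H}A_{-j}^{-1}x_j$. The Sherman–Morrison formula gives
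$$a_i^{\mathsf H}a_j=\frac{\sqrt{1+\gamma^\star_j}}{1+\gamma^\star_jp_j}\cdot\sqrt{1+\gamma_i^\star}\;x_i^{\mathsf H}A_{-j}^{-1}x_j .$$
The first factor is at most $\sqrt2$ for $j>h$. For $j\le h$ we have $A_{-j}\preceq C(D-\gamma_j^\star x_jx_j^{\mathsf H})$. So $p_j$ is at least a constant times the squared distance from $x_j$ to the span of the other columns of $X_h$. Lemma 12(a) gives $p_j\gtrsim1$, and the first factor is again bounded.

By Lemma 12(d), $A_{-j}\succeq c(I+\gamma_i^\star x_ix_i^{\mathsf H})$. Hence
$$\|A_{-j}^{-1}x_i\|^2\lesssim x_i^{\mathsf H}A_{-j}^{-1}x_i\lesssim\frac1{1+\gamma_i^\star}.$$
The vector $A_{-j}^{-1}x_i$ is independent of $x_j$. Lemma 17(c) and a union bound finish the proof. ∎

*Proof (Theorem 10).* Let $\eta=C_1\varepsilon$, with $C_1\ge1$ chosen below. The hypothesis on $T$ lets us make $\eta$ smaller than any prescribed constant. Put $J=\{j:|u_j|>\eta\}$ and
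$$E=A_\star^{-1/2}(A_J-A_\star)A_\star^{-1/2}=\sum_{i\notin J}u_ia_ia_i^{\mathsf H}.$$
Outside $J$ we have $u_i=\bar u_i$. Lemma 12(b) with $r=1$, the relation $A_\star\asymp D$, and (4) give
$$\|E\|\lesssim\eta+\Lambda\|\bar u\|_1/n\lesssim\eta.$$
Together with (2), this verifies the hypotheses of Lemma 13.

For $j\in J$,
$$\xi_j^J=a_j^{\mathsf H}(I+E)^{-1}(W_\star-E)(I+E)^{-1}a_j=a_j^{\mathsf H}W_\star a_j-\sum_{i\notin J}u_i|a_i^{\mathsf H}a_j|^2+O\big(\eta\|W_\star\|+\eta^2\big).$$
The first two terms are $O(\varepsilon)$ by (2), (4) and Lemma 14. Also, $\|\bar u_J\|_2^2\ge\eta\|\bar u_J\|_1$. If $J$ is nonempty, Lemma 13 therefore implies
$$\eta\le C_2\big(\varepsilon+\eta\|W_\star\|+\eta^2\big),$$
where $C_2\ge1$ does not depend on $C_1$. This is false when $C_1=4C_2$ and both $\|W_\star\|$ and $\eta$ are at most $1/(4C_2)$. So $J$ is empty and $A_J=A_{\hat\gamma}$, which proves both error bounds.

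It follows that every stationary point lies in the convex set $\mathcal C=\{\gamma\ge0:A_\gamma\preceq\frac32\hat A\}$. Consider the map $A\mapsto\log\det A+\operatorname{Tr}(A^{-1}\hat A)$ and a Hermitian direction $V$, and put $U=A^{-1/2}VA^{-1/2}$. Whenever $A\preceq\frac32\hat A$, the second derivative of this map in direction $V$ is
$$\operatorname{Tr}\big(U^2(2A^{-1/2}\hat AA^{-1/2}-I)\big)\ge\tfrac13\|U\|_F^2.\tag{5}$$
Hence every stationary point minimizes $\mathcal L$ over $\mathcal C$, and all of them have the same covariance. The sublevel sets of $\mathcal L$ are compact, so a global minimizer exists. It is stationary and therefore belongs to $\mathcal C$. ∎

### D.2 Sparsity of stationary points

For the rest of Appendix D we assume the hypotheses of Theorem 11. Implicit constants may depend on $\rho$ but not on $C_\rho$. We have $h=0$, $D=I$, $A_\star\asymp I$, and $\gamma_j^\star\asymp n/k$ for $j\le k$. Theorems 9 and 10 apply.

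Since $k\Lambda^4\le n^2/C_\rho$, we may also assume that the isometry (7) holds for the $x_j$ at order $\min\{d,\lceil C_3k\Lambda^2\rceil\}$. Here $C_3$ is any fixed constant, and $C_\rho$ is chosen large in terms of it.

Stationarity forces the gradient to be nonnegative everywhere and zero on the support. The next lemma will show that a random quadratic form cannot put many features near a threshold without also putting many beyond it.

**Lemma 15.** Let $Q$ be Hermitian and traceless, with $\|Q\|_F^2=n$ and $\|Q\|\lesssim1$. Let $x$ be uniform on the unit sphere, and put $\alpha=(n\Lambda)^{-1/2}$. For every real $t$,
$$\mathbb P(x^{\mathsf H}Qx\ge t)\le C\,\mathbb P(x^{\mathsf H}Qx\ge t+\alpha/5)+1/d .$$

*Proof.* Let $g$ be standard Gaussian and $q(g)=g^{\mathsf H}Qg/\|g\|^2$. By Lemma 17(b), outside an event of probability $1/d$,
$$|g^{\mathsf H}Qg|\lesssim\sqrt{n\Lambda},\qquad\|Qg\|^2\ge n/2,\qquad n/2\le\|g\|^2\le2n .$$
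Let $\mathcal E$ be the set of such $g$ with $q(g)\ge t$. For $g\in\mathcal E$ and $g'=(I+\alpha Q)g$, we have
$$\|g'\|^2=\|g\|^2+O(1),\qquad g'^{\mathsf H}Qg'\ge g^{\mathsf H}Qg+\alpha\|Qg\|^2 .$$
Since $|q(g)|\lesssim\alpha\Lambda$, it follows that
$$q(g')\ge q(g)+\alpha/4-O(\alpha\Lambda/n)\ge t+\alpha/5.$$
The Gaussian densities at $g$ and $g'$ have bounded ratio. Because $Q$ is traceless, $\det(I+\alpha Q)\ge\exp(-\alpha^2\|Q\|_F^2)\gtrsim1$. By a change of variables, the image of $\mathcal E$ has Gaussian measure at least $c\,\mathbb P(\mathcal E)$. ∎

**Lemma 16.** With high probability, every stationary point $\hat\gamma$ has $O(k\Lambda^2)$ nonzero entries, and $G=G_{\hat\gamma}$ satisfies
$$\|G\|\lesssim\sqrt{k/T},\qquad\|G\|_F\lesssim n/\sqrt T,\qquad|\operatorname{Tr}G|\lesssim n\nu .$$

*Proof.* Let $M=A_\star^{-1/2}W_\star A_\star^{-1/2}$ and $\xi_j=x_j^{\mathsf H}Mx_j$. By (2), $\|M\|\lesssim\sqrt{n/T}$ and $|\xi_j|\lesssim\nu$. The same chi-square bound applied to the diagonal entries of $M$ gives $|\operatorname{Tr}M|\lesssim n\nu$.

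Theorem 10 gives $A_{\hat\gamma}\asymp I$ and $u=\bar u$. It also gives $\|G\|\lesssim\varepsilon+\sqrt{n/T}\lesssim\sqrt{k/T}$. Write $G=-M+E$. The matrix $-M$ is the value of $A^{-1}(A-\hat A)A^{-1}$ at $A=A_\star$, so (4) yields
$$\|E\|_F\lesssim\|A_{\hat\gamma}-A_\star\|_F\lesssim\sqrt k\,\nu.$$
This proves the bound on $\|G\|_F$.

Set $\tau=\operatorname{Tr}E/n$ and $e_j=x_j^{\mathsf H}E^\circ x_j$. Stationarity says that
$$\xi_j\le\tau+e_j\ \text{ for all }j,\qquad\text{with equality on the support of }\hat\gamma .\tag{6}$$
By duality, the upper bound in (7) gives $\sum_{j\in J}e_j^2\lesssim k\nu^2$ for every set $J$ whose size is at most the isometry order.

*The trace.* By (4), at most $C(k/n)^2k\nu^2\le k/2$ of the first $k$ entries of $\hat\gamma$ vanish. So some $j$ in the support has $|e_j|\lesssim\nu$. Then (6) gives $|\tau|\lesssim\nu$, and the bound on $\operatorname{Tr}G$ follows.

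*A lower bound on $\|M^\circ\|_F$.* For any scalar $t$ we have $\|M-tI\|_F\gtrsim\|W_\star-tA_\star\|_F$. In an eigenbasis of $A_\star$, the right side is at least the Frobenius norm of an off-diagonal $\lfloor n/2\rfloor\times\lfloor n/2\rfloor$ block of $W_\star$. This block equals $Z_1Z_2^{\mathsf H}/T$, where $Z_1,Z_2$ are independent Gaussian matrices with $T$ columns. With high probability $Z_1Z_1^{\mathsf H}\succeq TI/2$. Conditionally on $Z_1$, a chi-square bound then gives $\|M^\circ\|_F\gtrsim n/\sqrt T$.

*The support.* The matrix $M$ is independent of $x_{k+1},\dots,x_d$. Given $M$, the variables $\xi_{k+1},\dots,\xi_d$ are independent with a common continuous tail function $\pi(t)=\mathbb P(\xi_j\ge t\mid M)$. Apply Lemma 15 to $Q=\sqrt nM^\circ/\|M^\circ\|_F$. For some $\omega\asymp(T\Lambda)^{-1/2}$ we obtain
$$\pi(t-\omega)\lesssim\pi(t+\omega)+1/d\qquad\text{for all }t.$$

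Let $m(t)=\#\{j>k:\xi_j\ge t\}$. Apply Chernoff's bound at $d$ equally spaced quantiles and use monotonicity. With high probability, for all $t$,
$$m(t)\lesssim(d-k)\pi(t)+\Lambda,\qquad(d-k)\pi(t)\lesssim m(t)+\Lambda .$$
Therefore $m(\tau-\omega)\lesssim m(\tau+\omega)+\Lambda$.

Let $J_0=\{j:|e_j|\ge\omega\}$. Every subset of $J_0$ within the isometry order has size $O(k\nu^2/\omega^2)=O(k\Lambda^2)$. Taking $C_3$ large gives $|J_0|\lesssim k\Lambda^2$. By (6), $m(\tau+\omega)\le|J_0|$. Also by (6), each support index outside $J_0$ has $\xi_j\ge\tau-\omega$. The size of the support is thus at most
$$k+|J_0|+m(\tau-\omega)\lesssim k\Lambda^2.\qquad∎$$

### D.3 Leaving out one feature

*Proof (Theorem 11).* Fix $j\in[d]$ and write $x=x_j$. Delete feature $j$ from the model, and replace the data by $y_t'=y_t-\theta_{t,j}x$. The reduced problem satisfies the same hypotheses, with constants changed by bounded factors.

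Let $\gamma'$ be the lexicographically smallest global minimizer of the reduced problem. Let $A'$, $\hat A'$ and $G'$ be its fitted covariance, sample covariance and gradient matrix. These objects are independent of $x$ and of $(\theta_{t,j})_{t\le T}$. With high probability, Theorem 10 and Lemma 16 hold for the reduced problem.

Extend $\gamma'$ to a vector $\tilde\gamma\in\mathbb R^d$ by setting $\tilde\gamma_j=\gamma_j^\star$. Its covariance is $\tilde A=A'+\gamma_j^\star xx^{\mathsf H}$. We show that $\tilde\gamma$ is almost stationary for the full problem.

*Step 1: the gradient at $\tilde\gamma$.* We have $\hat A=\hat A'+\gamma^\star_jxx^{\mathsf H}+\Xi$, where
$$\Xi=\zeta xx^{\mathsf H}+xz^{\mathsf H}+zx^{\mathsf H},\qquad\zeta=\frac1T\sum_t|\theta_{t,j}|^2-\gamma^\star_j,\qquad z=\frac1T\sum_t\overline{\theta_{t,j}}\,y_t' .$$
For $i\in[d]$, put
$$\phi_i=x^{\mathsf H}A'^{-1}x_i,\qquad q_i=\tilde A^{-1}x_i,\qquad\beta=\frac{\gamma_j^\star}{1+\gamma_j^\star\phi_j}\lesssim\frac nk.$$
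By the Sherman–Morrison formula, $q_i=A'^{-1}(x_i-\beta\phi_ix)$ and $|x^{\mathsf H}q_i|\le|\phi_i|$. Since $\tilde A-\hat A=A'-\hat A'-\Xi$,
$$\partial_i\mathcal L(\tilde\gamma)=(x_i-\beta\phi_ix)^{\mathsf H}G'(x_i-\beta\phi_ix)-q_i^{\mathsf H}\Xi q_i .$$

Condition on the reduced problem and use the randomness of $x$. By Lemmas 16 and 17(c), with high probability, for all $i\ne j$,
$$|\phi_i|\lesssim\sqrt{\frac\Lambda n},\qquad|x^{\mathsf H}G'x_i|\lesssim\sqrt{\frac{k\Lambda}{nT}},\qquad|x^{\mathsf H}G'x|\lesssim\frac{\Lambda}{\sqrt T}.$$
Now condition on $x$ as well. Then $z^{\mathsf H}q_i$ is Gaussian with variance $\gamma_j^\star q_i^{\mathsf H}\hat A'q_i/T\lesssim n/(kT)$. So with high probability, for all $i\in[d]$,
$$|z^{\mathsf H}q_i|\lesssim\nu\sqrt{n/k},\qquad|\zeta|\lesssim\nu n/k .$$
Substituting these estimates gives
$$\partial_i\mathcal L(\tilde\gamma)=x_i^{\mathsf H}G'x_i+O\Big(\frac\Lambda{\sqrt{kT}}\Big)\quad(i\ne j),\qquad\partial_j\mathcal L(\tilde\gamma)=O\Big(\frac\Lambda{\sqrt T}\Big).$$

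*Step 2: stability.* Let $\hat\gamma$ be any stationary point of the full problem, and put $\delta=\hat\gamma-\tilde\gamma$. By Lemma 16, $\delta$ has $O(k\Lambda^2)$ nonzero entries. So $\|\delta\|_1\lesssim\sqrt k\Lambda\|\delta\|_2$, and (7) gives $\|\delta\|_2\lesssim\|A_{\hat\gamma}-\tilde A\|_F$.

By Theorem 10 for the two problems, both $A_{\hat\gamma}$ and $\tilde A$ are within $O(\varepsilon)$ of $A_\star$ in operator norm. Hence (5) holds on the segment between them. Using the stationarity of $\hat\gamma$,
$$\|\delta\|_2^2\lesssim\langle\nabla\mathcal L(\hat\gamma)-\nabla\mathcal L(\tilde\gamma),\delta\rangle\le-\langle\nabla\mathcal L(\tilde\gamma),\delta\rangle .$$
Stationarity of $\gamma'$ in the reduced problem gives $\sum_{i\ne j}\delta_i\,x_i^{\mathsf H}G'x_i\ge0$. By Step 1,
$$\|\delta\|_2^2\lesssim\frac{\Lambda}{\sqrt{kT}}\|\delta\|_1+\frac\Lambda{\sqrt T}|\delta_j|\lesssim\frac{\Lambda^2}{\sqrt T}\|\delta\|_2 .$$
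In particular, $|\hat\gamma_j-\gamma_j^\star|=|\delta_j|\lesssim\Lambda^2/\sqrt T$.

A union bound over $j$ proves the error bound with probability $1-C/d$. For large $C_\rho$ this bound is below $\gamma_k^\star/2\asymp n/k$, so $\hat S(\hat\gamma)=[k]$. ∎

## E Background lemmas

The first lemma lists standard concentration bounds (see Vershynin, 2018). They hold over both fields.

**Lemma 17.** Let $g,g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb F^n$, and let $x=g/\|g\|$. Fix a Hermitian matrix $M$, a vector $v$, and nonnegative weights $w$.

(a) With probability at least $1-2e^{-n}$,
$$\Big\|\sum_jw_jg_jg_j^{\mathsf H}-\|w\|_1I\Big\|\lesssim\sqrt n\|w\|_2+n\|w\|_\infty.$$

(b) With probability at least $1-2e^{-t}$, we have $|g^{\mathsf H}Mg-\operatorname{Tr}M|\lesssim\sqrt t\|M\|_F+t\|M\|$.

(c) The variable $v^{\mathsf H}x$ has sub-Gaussian norm $O(\|v\|/\sqrt n)$. The variable $x^{\mathsf H}M^\circ x$ has sub-exponential norm $O(\|M\|_F/n)$.

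The last claim follows from (b) and Jensen's inequality, since $n\,x^{\mathsf H}M^\circ x=\mathbb E[g^{\mathsf H}M^\circ g\mid x]$.

**Lemma 18 (Adamczak et al., 2011, special case of Theorem 3.3).** Let $R_1,\dots,R_d\in\mathbb R^p$ be independent centered vectors with $\|R_j\|=\sqrt p$. Suppose $\langle R_j,v\rangle$ has sub-exponential norm at most $\kappa$ for all unit vectors $v$. Let $s\le\min\{p,d\}$ and $\ell=\log\big(ed/(s\sqrt{s/p})\big)$. With probability at least $1-Ce^{-c\sqrt s\ell}$, the matrix $[R_1,\dots,R_d]/\sqrt p$ has restricted isometry constant of order $s$ at most $C(1+\kappa)^2\ell\sqrt{s/p}$.

**Lemma 19.** Suppose Assumption 1 holds. Let $z_j$ be at most $d$ independent uniform unit vectors in $\mathbb F^{n'}$, where $n/2\le n'\le n$. Put $\mathcal A(v)=(\sum_jv_jz_jz_j^{\mathsf H})^\circ$. If $n\le s\le d$ and $s\log^2(ed/s)\le cn^2$, then with high probability
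$$\tfrac12\|v\|_2^2\le\|\mathcal A(v)\|_F^2\le\tfrac32\|v\|_2^2\qquad\text{for all $s$-sparse }v.\tag{7}$$
If (7) holds with $s=\min\{2k,d\}$, there is an absolute constant $\vartheta<1$ such that, for all $v$ and all sets $S$ with $|S|\le k$,
$$\|v_S\|_2\le\frac{\vartheta}{\sqrt k}\|v_{S^c}\|_1+C\|\mathcal A(v)\|_F,\tag{8}$$
$$\|\mathcal A(v)\|_F\lesssim\|v\|_2+\frac{\|v\|_1}{\sqrt k}.\tag{9}$$

*Proof.* Add independent vectors so that there are exactly $d$. The traceless Hermitian matrices form a real space of dimension $p\asymp n^2$. The matrices $(z_jz_j^{\mathsf H})^\circ$ are centered and have squared Frobenius norm $1-1/n'$. After rescaling to norm $\sqrt p$, they satisfy Lemma 18 with $\kappa\lesssim1$, by Lemma 17(c).

The quantity $\ell\sqrt{s/p}$ tends to zero with $c$. The ratio $\sqrt s\log(ed/s)/\log d$ tends to infinity with $s$, uniformly in $d\ge s$. This proves (7) with high probability.

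Inequality (8) is the robust null space property. It holds for any matrix whose restricted isometry constant of order $2k$ is below $4/\sqrt{41}$ (Foucart and Rauhut, 2013, Theorem 6.13). For (9), sort the entries of $v$ by magnitude, split them into blocks of size $k$, and apply (7) to each block. ∎

**Lemma 20.** The iterates of exact coordinate descent on $\mathcal L$ are bounded. All their limit points are stationary under the cyclic order, and almost surely under independent uniform choices of coordinates.

*Proof.* The iterates stay in a sublevel set of $\mathcal L$. This set is compact, because $\mathcal L(\gamma)\ge(n-1)\log\lambda+\log(\lambda+\|\gamma\|_\infty)$.

Put $p=x_j^{\mathsf H}A_\gamma^{-1}x_j$ and $q=x_j^{\mathsf H}A_\gamma^{-1}\hat AA_\gamma^{-1}x_j$. Adding $t$ to coordinate $j$ changes $\mathcal L$ by $\log(1+tp)-tq/(1+tp)$. The unique feasible minimizer is
$$t_j(\gamma)=\max\{(q-p)/p^2,-\gamma_j\}.$$
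This function is continuous, and $\gamma$ is stationary exactly when all $t_j(\gamma)$ vanish. The resulting decrease of $\mathcal L$ is also continuous, and it vanishes only if $t_j(\gamma)=0$. By compactness, $t_j\to0$ along any sequence of iterates on which this decrease tends to zero.

Under the cyclic order, the decreases that are realized are summable, so the steps tend to zero. By uniform continuity, every $t_j$ then tends to zero along the whole sequence. Under uniform choices, the expected decrease at each step is the average of the $d$ possible decreases. These averages are almost surely summable, which gives the same conclusion. ∎
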